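\documentclass[aps,10pt,onecolumn,prx,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\EP}{E_{\mathrm P}}
\newcommand{\EPr}{E_{\mathrm P}^{\infty}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Entanglement of purification for two-qubit Werner states and isotropic
states: nonadditivity throughout the mixed entangled range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every mixed entangled isotropic state, in every local dimension
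$d\ge2$, has von Neumann entanglement of purification strictly above its
regularization. The same holds for the mixed isotropic states with fidelity at
least $16/d^2$. For two-qubit Werner states with singlet weight $f$, we obtain
nonadditivity for $0<f\le f_\ast\approx0.0171$ and for $f_2\le f<1$, where
$f_2\approx0.496$. These intervals cover more than half of the family, whereas
the interval $1/64\le f<f_\ast$ of Baghali Khanian and Negari has length about
$0.0015$. The proof does not evaluate the single-copy quantity. It shows that
additivity at any of these states would force the canonical purification to be
optimal, and that collective preparation beats the canonical value. By a
separate argument, we extend the known interval of canonical optimality for
two-qubit Werner states from $[1/64,1/4]$ to $[1/64,1/2]$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

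Two parties who can barely communicate must draw all of their correlations,
classical as well as quantum, from the entanglement they already share. Terhal,
Horodecki, Leung, and DiVincenzo~\cite{THLD} showed that the rate they need is
the regularization $\EPr$ of the entanglement of purification $\EP$. A state
with $\EPr<\EP$ is cheaper to prepare in bulk than any purification of one copy
would suggest. Here we show that this happens for every mixed entangled
isotropic state.

The standard test case is the two-qubit Werner state $W(f)$ with singlet weight
$f$~\cite{Werner}. Chen and Winter~\cite{ChenWinter} proved that $\EPr$ minus
the state entropy is convex, and used this to give numerical evidence of
nonadditivity at $f=1/200$. A computer-assisted proof at that point was
proposed in~\cite{Krohn}, but Baghali Khanian and Negari~\cite{BKN} found a
counterexample to one of its lemmas. They established nonadditivity at other
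weights by comparing both quantities with the entanglement $C(f)$ of the
canonical purification, also called the reflected entropy~\cite{DuttaFaulkner}.
They proved $\EP(W(f))=C(f)$ for $1/64\le f\le1/4$, and $\EPr(W(f))<C(f)$ for
$0<f<f_\ast\approx0.017086$. The two intervals meet in $[1/64,f_\ast)$, which
consists of separable states and misses $f=1/200$. Results at other R\'enyi
orders include nonadditivity below order one~\cite{NegariKhanian} and
additivity at order two for several symmetric
families~\cite{FarajiKhanian,Faraji}.

An argument that starts from canonical optimality cannot reach either end of
the family. Near $f=0$ and $f=1$ the canonical purification costs more than one
ebit, so it is not optimal, and no formula for $\EP$ is known there. We prove
nonadditivity without such a formula. The method applies to the isotropic
states $W_d(f)$ of local dimension $d$, where $f$ is the fidelity with a
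maximally entangled state. The state $W_2(f)$ is locally equivalent to $W(f)$.

\begin{theorem}\label{thm:main}
For $d\ge2$, let $f_d$ be the threshold defined in Lemma~\ref{lem:threshold}.
It satisfies $f_d<\min\{1/d,16/d^2\}$, and $f_2\approx0.496$.
\begin{enumerate}
\item[(i)] For every $d\ge2$,
\[
 \EPr(W_d(f))<\EP(W_d(f)),\qquad f_d\le f<1 .
\]
This range contains all mixed entangled isotropic states.
\item[(ii)] For two-qubit Werner states,
\[
 \EPr(W(f))<\EP(W(f)),\qquad f\in(0,f_\ast]\cup[f_2,1).
\]
\item[(iii)] For two-qubit Werner states, $\EP(W(f))=C(f)$ whenever
$1/4\le f\le1/2$.
\end{enumerate}
\end{theorem}

Part (ii) includes the state $W(1/200)$ proposed by Chen and Winter. Its outer
endpoints cannot be added, since $\EPr=\EP$ for the pure state $W(1)$ and for
$W(0)$~\cite{ChristandlWinter}. Table~\ref{tab:comparison} compares the theorem
with the results of~\cite{BKN}.

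\begin{table}[htb]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
 & Ref.~\cite{BKN} & With Theorem~\ref{thm:main}\\
\midrule
Nonadditivity, $d=2$ & $[1/64,f_\ast)$ & $(0,f_\ast]\cup[f_2,1)$\\
Nonadditivity, $d\ge3$ & not treated & $[f_d,1)$\\
Canonical optimality, $d=2$ & $[1/64,1/4]$ & $[1/64,1/2]$\\
\bottomrule
\end{tabular}
\caption{Ranges of $f$ on which each property is proved for $W_d(f)$.}
\label{tab:comparison}
\end{table}

The central step is to show that additivity determines the optimal
purification. If $\EP=\EPr$ at an isotropic state of full rank, the convexity
theorem of~\cite{ChenWinter} supplies a supporting hyperplane there. We may
average this hyperplane over the symmetry group, even if the optimal
purification has no symmetry. The purification then obeys a stationarity
equation with only two real parameters. In the ranges above, this equation
forces the canonical Schmidt spectrum. Hence the upper bound
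$\EPr(W_d(f))<C_d(f)$, where $C_d$ is the canonical value, is by itself enough
for nonadditivity. This develops the remark in~\cite{ChenWinter} that a concave
kink of $\EP$ would be incompatible with additivity.

Section~\ref{sec:preliminaries} fixes notation. Section~\ref{sec:upper} gives
the upper bound, and Section~\ref{sec:rigidity} turns it into parts (i) and
(ii). Section~\ref{sec:optimal} proves part (iii) independently.
Section~\ref{sec:discussion} lists what remains open, and the scalar estimates
are collected in the appendices.

\section{Preliminaries}\label{sec:preliminaries}

Hilbert spaces are finite dimensional and logarithms are natural, so one ebit
is $\ln2$. We write $S$, $H$, and $h$ for the von Neumann, Shannon, and binary
entropies, $D(\omega\|\rho)=\Tr\omega(\ln\omega-\ln\rho)$ for relative entropy,
and $\norm\cdot$ for the Hilbert--Schmidt norm. The Pauli matrices are
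$\sigma_1,\sigma_2,\sigma_3$, and $\sigma_0=I$.

\subsection{Purifications and the ensemble bound}

For a unit vector $\psi$ on $AA'BB'$, put $E(\psi)=S(\psi_{AA'})$. Then
\[
 \EP(\rho)=\min_{\psi:\,\psi_{AB}=\rho}E(\psi),\qquad
 \EPr(\rho)=\lim_{n\to\infty}\frac{\EP(\rho^{\otimes n})}{n}\le\EP(\rho).
\]
The minimum runs over all finite ancillas and is attained. Moreover,
$\EP(\rho)\le S(\rho_A)$, and $\EP$ does not increase under local
channels~\cite[Lemmas~1 and~2]{THLD}.

The theorem of Chen and Winter~\cite[Theorem~3]{ChenWinter} states that every
finite ensemble $\rho=\sum_ip_i\rho_i$ satisfies
\begin{equation}\label{eq:ensemble}
 \EPr(\rho)\le\sum_ip_i\EPr(\rho_i)+\sum_ip_iD(\rho_i\|\rho).
\end{equation}
The last sum equals $S(\rho)-\sum_ip_iS(\rho_i)$, so an equivalent statement is
that $\EPr-S$ is convex.

We describe a vector $\sum\psi_{ik,jl}\ket{i}_A\ket{k}_{A'}\ket{j}_B\ket{l}_{B'}$,
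with $\dim A=\dim B=d$, by its coefficient matrix
\begin{equation}\label{eq:svd}
 T=\sum\psi_{ik,jl}\ket{i,k}\bra{j,l}=\sum_is_i\ket{x_i}\bra{y_i},
 \qquad s_1\ge s_2\ge\cdots .
\end{equation}
The singular values $s_i$ are the Schmidt coefficients across $AA':BB'$, and
$TT^\dagger=\psi_{AA'}$. Let $\Tr_1$ and $\Tr_2$ be the partial traces over the
physical and ancillary indices. The first is defined also when $T$ is
rectangular. Let $\Phi$ project onto $d^{-1/2}\sum_i\ket{ii}$. The vector
$\Phi_{AB}\psi$ has coefficient matrix $I\otimes(\Tr_1T)/d$, so
\begin{equation}\label{eq:fidelity}
 \bra\psi\Phi_{AB}\ket\psi=F(T):=\frac1d\norm{\Tr_1T}^2 .
\end{equation}

\subsection{Isotropic states and their canonical spectrum}

The operators commuting with every $U\otimes\overline U$ are the linear
combinations of $I$ and $\Phi$. The states among them are
\[
 W_d(f)=f\,\Phi+\frac{1-f}{d^2-1}(I-\Phi),\qquad0\le f\le1,
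\]
and $W_d(f)$ is entangled exactly when $f>1/d$~\cite{Horodecki}. Both marginals
are $I/d$, and $f=d^{-2}$ gives the maximally mixed state. Conjugating $W_2(f)$
by $I\otimes\sigma_2$ gives the Werner state $W(f)$, so we identify the two.

Throughout, $v=\sqrt f$ and $u=\sqrt{(1-f)/(d^2-1)}$. The canonical
purification is the vectorization of $\sqrt{W_d(f)}=uI+(v-u)\Phi$. Its
coefficient matrix is $du\,\Phi+(v-u)I/d$, with eigenvalues
\begin{equation}\label{eq:amplitudes}
 a_f=\frac{v+(d^2-1)u}{d}\quad\text{(once)},\qquad
 b_f=\frac{v-u}{d}\quad(d^2-1\text{ times}).
\end{equation}
Note that $b_f$ has the sign of $f-d^{-2}$. Since $da_f/df=-b_f/(2uv)$, the
canonical entanglement and its derivative are
\begin{equation}\label{eq:canonical}
 C_d(f)=h(a_f^2)+(1-a_f^2)\ln(d^2-1),\qquad
 C_d'(f)=\frac{2a_fb_f}{uv}\ln\frac{a_f}{|b_f|}.
\end{equation}
We write $C=C_2$. By definition, $\EP(W_d(f))\le C_d(f)$.

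\section{A collective saving at both ends of the family}\label{sec:upper}

We follow the derivative test of~\cite{BKN}, which splits a small multiple of
$W(0)$ off the target and applies~\eqref{eq:ensemble}. Here the component that
is split off is chosen to suit $f$. Its cost is bounded by the next lemma,
whose strictness will also be essential in Section~\ref{sec:rigidity}.

\begin{lemma}\label{lem:strict}
For $0<f<1$, we have $\EP(W_d(f))<\ln d$.
\end{lemma}

\begin{proof}
Since $W_d(f)$ has full rank,
$\omega=(W_d(f)-t\proj0\otimes I/d)/(1-t)$ is a state for small $t>0$. Its
marginals are $\omega_B=I/d$ and $\omega_A\ne I/d$. The channel that resets $A$
to $\ket0$ with probability $t$ sends $\omega$ to $W_d(f)$. Hence
$\EP(W_d(f))\le\EP(\omega)\le S(\omega_A)<\ln d$.
\end{proof}

The outcome of the test is governed by the function
\begin{equation}\label{eq:Z}
 Z_d(f)=e^{C_d(f)-fC_d'(f)}\bigl(1-f+fe^{C_d'(f)}\bigr).
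\end{equation}
As in~\cite{BKN}, let $f_\ast\in(0,1/4)$ be the unique solution of
\begin{equation}\label{eq:fstar}
 2h\!\left(\frac{1-\sqrt{3f_\ast/(1-f_\ast)}}4\right)=\ln\frac83 .
\end{equation}
Appendix~\ref{app:threshold} proves the following facts.

\begin{lemma}\label{lem:threshold}
On $(d^{-2},1)$, the function $Z_d$ increases strictly from $1$ to $d^2$. The
point $f_d$ of this interval with $Z_d(f_d)=d$ satisfies
$f_d<\min\{1/d,16/d^2\}$. In addition, $Z_2(f)>2$ for $0<f\le f_\ast$.
\end{lemma}

\begin{proposition}\label{prop:upper}
If $d\ge2$ and $f_d\le f<1$, or if $d=2$ and $0<f\le f_\ast$, then
$\EPr(W_d(f))<C_d(f)$.
\end{proposition}

\begin{proof}
Put $\rho=W_d(f)$, $c=C_d'(f)$, $\hat f=fe^c/(1-f+fe^c)$, and
$\hat\rho=W_d(\hat f)$. Then
\[
 D(\hat\rho\|\rho)=c\hat f-\ln(1-f+fe^c).
\]
For small $p\ge0$ we have $\rho=p\hat\rho+(1-p)W_d(t_p)$, with
$t_p=(f-p\hat f)/(1-p)$. By~\eqref{eq:ensemble}, $\EPr(\rho)$ is at most
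\[
 V(p)=p\bigl[\EP(\hat\rho)+D(\hat\rho\|\rho)\bigr]
 +(1-p)\bigl[C_d(t_p)+D(W_d(t_p)\|\rho)\bigr].
\]
The last relative entropy is $O(p^2)$. Thus $V(0)=C_d(f)$ and
\[
 V'(0)=\EP(\hat\rho)+D(\hat\rho\|\rho)-C_d(f)+c(f-\hat f)
 =\EP(\hat\rho)-\ln Z_d(f).
\]
Lemma~\ref{lem:threshold} gives $Z_d(f)\ge d$, so $V'(0)<0$ by
Lemma~\ref{lem:strict}. Therefore $V(p)<C_d(f)$ for small $p>0$.
\end{proof}

\section{Additivity forces canonical optimality}\label{sec:rigidity}

Proposition~\ref{prop:upper} leaves open the possibility that some other
single-copy purification attains $\EPr$. We now exclude it. In this section,
$\rho=W_d(f)$ with $0<f<1$ and $f\ne d^{-2}$, and the three lemmas assume
\begin{equation}\label{eq:additive}
 \EPr(\rho)=\EP(\rho).
\end{equation}
We fix an optimal purification $\psi$ with coefficient matrix $T$, and we
shrink $A'$ and $B'$ to the supports of its marginals.

There are three steps. We first derive from~\eqref{eq:additive} an inequality
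for all bipartite states. We then use it to show that $T$ can be taken
Hermitian, with all eigenvalues solving one scalar equation. Finally, we
compare the solutions with the canonical spectrum.

\subsection{A symmetric supporting inequality}

\begin{lemma}\label{lem:support}
Assume~\eqref{eq:additive}. There is an operator $\Lambda=\alpha I+\beta\Phi$,
with $\alpha,\beta$ real and $\beta(f-d^{-2})\ge0$, such that
\begin{equation}\label{eq:G}
 G(\omega):=\EP(\omega)+D(\omega\|\rho)-\Tr\Lambda\omega\ge0
\end{equation}
for every state $\omega$ on $AB$, and $G(\rho)=0$. Every state with
$G(\omega)=0$ has full rank.
\end{lemma}

\begin{proof}
The function $\EPr-S$ is finite and convex, and $\rho$ lies in the relative
interior of the state space. So there is a Hermitian $L$ with
$\EPr(\omega)-S(\omega)\ge\Tr L\omega$ for all states, with equality at $\rho$.
Both the function and $\rho$ are invariant under $U\otimes\overline U$.
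Averaging over $U$, we may take $L$ to be a combination of $I$ and $\Phi$. The
same is then true of $\Lambda=L-\ln\rho$. The inequality $\EP\ge\EPr$
gives~\eqref{eq:G}, and~\eqref{eq:additive} gives $G(\rho)=0$.

For $t$ between $d^{-2}$ and $f$, local depolarization turns $\rho$ into
$W_d(t)$. Hence
\[
 0\le G(W_d(t))-G(\rho)\le D(W_d(t)\|\rho)-\beta(t-f).
\]
The relative entropy is $O((t-f)^2)$, so letting $t\to f$ gives the sign of
$\beta$.

Suppose that $G(\omega)=0$. Put $\zeta=\omega_A\otimes I/d$ and
$\omega_t=(1-t)\omega+t\zeta$. Since $\omega_t$ is obtained by depolarizing
$B$, we have $\EP(\omega_t)\le\EP(\omega)$. Therefore $G(\omega_t)\ge G(\omega)$
implies $S(\omega_t)\le S(\omega)+O(t)$. On the other hand,
\[
 S(\omega_t)=(1-t)\bigl[S(\omega)+D(\omega\|\omega_t)\bigr]
 +t\bigl[S(\zeta)+D(\zeta\|\omega_t)\bigr].
\]
So $D(\zeta\|\omega_t)$ stays bounded as $t\downarrow0$. By lower
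semicontinuity, $D(\zeta\|\omega)$ is finite, which means
$\supp\omega\supseteq(\supp\omega_A)\otimes B$. In particular $\omega_B$ has
full rank. Exchanging the parties gives
$\supp\omega\supseteq A\otimes\supp\omega_B=A\otimes B$.
\end{proof}

As a consequence, the ancillas of $\psi$ cannot share a classical label.

\begin{lemma}\label{lem:flags}
Assume~\eqref{eq:additive}. Suppose that $\psi=\sum_k\sqrt{p_k}\,\psi_k$, with
all $p_k>0$ and unit vectors $\psi_k\in AA_k'BB_k'$. If the subspaces
$A_k'\subseteq A'$ are mutually orthogonal, and so are the subspaces
$B_k'\subseteq B'$, then the sum has only one term.
\end{lemma}

\begin{proof}
Let $\rho_k$ be the $AB$ marginal of $\psi_k$. Orthogonality gives
$\rho=\sum_kp_k\rho_k$ and $E(\psi)=H(p)+\sum_kp_kE(\psi_k)$. Hence
\[
 0=E(\psi)-\Tr\Lambda\rho
 \ge\sum_kp_kG(\rho_k)+\sum_kp_k\bigl[-\ln p_k-D(\rho_k\|\rho)\bigr].
\]
By operator monotonicity of the logarithm, $\rho\succeq c\rho_k$ implies
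$D(\rho_k\|\rho)\le-\ln c$. Taking $c=p_k$ shows that all terms on the right
are nonnegative, so they all vanish. Each $\rho_k$ then has full rank by
Lemma~\ref{lem:support}. If there were two or more terms, we would have
$\rho\succeq c\rho_1$ for some $c>p_1$. The first bracket would be positive,
a contradiction.
\end{proof}

\subsection{The stationarity equation}

Define the odd continuous function $g(s)=-s(\alpha+\ln s^2)$.

\begin{lemma}\label{lem:normal}
Assume~\eqref{eq:additive}. Then $\beta\ne0$, and $A'$ and $B'$ have the same
dimension $m\ge d$. After a unitary on $B'$, the matrix $T$ is Hermitian and
\begin{equation}\label{eq:normal}
 g(T)=\beta\tau I,\qquad\Tr_1T=d\tau I,\qquad
 \text{where }\tau=\sqrt{f/(dm)} .
\end{equation}
If $\beta>0$, then $T$ is positive definite.
\end{lemma}

\begin{proof}
\emph{First variation.} By Lemma~\ref{lem:support}, $\psi$ minimizes
\[
 \mathcal L(\phi)=E(\phi)+D(\phi_{AB}\|\rho)-\bra\phi\Lambda\ket\phi
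\]
over all unit vectors $\phi$, with any ancillas and no constraint on
$\phi_{AB}$. The minimum is zero. The relative entropy is smooth near $\psi$
and has zero derivative there, because $\rho$ has full rank. The function
$s\mapsto-s^2\ln s^2$ is even and $C^1$ on $\mathbb R$, and $E$ is half its
trace on the Hermitian matrix
$\bigl(\begin{smallmatrix}0&T\\T^\dagger&0\end{smallmatrix}\bigr)$. Thus $E$ is
differentiable even at singular $T$, with gradient
$-2\sum_i(s_i\ln s_i^2+s_i)\ket{x_i}\bra{y_i}$. Put $Y=(\Tr_1T)/d$. The
gradient of $\bra\phi\Lambda\ket\phi$ at $\psi$ is
$2(\alpha T+\beta I\otimes Y)$. Stationarity on the unit sphere therefore says
that $\sum_ig(s_i)\ket{x_i}\bra{y_i}-\beta I\otimes Y$ is a multiple of $T$.
Its inner product with $T$ is $E(\psi)-\Tr\Lambda\rho=0$, so
\begin{equation}\label{eq:stationary}
 \sum_ig(s_i)\ket{x_i}\bra{y_i}=\beta\,I\otimes Y .
\end{equation}

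\emph{The multiplier is nonzero.} If $\beta=0$, all nonzero $s_i$ equal
$e^{-\alpha/2}$, so $E(\psi)=\ln n$, where $n$ is the Schmidt rank. Expanding
$\proj\psi$ in the Schmidt bases writes $\rho$ as a sum of $n^2$ product
operators. But $\rho=t\Phi+(1-t)I/d^2$ with $t\ne0$, so the linear map
\[
 X\longmapsto\Tr_B[\rho(I\otimes X)]=\frac tdX^{\mathsf T}+\frac{1-t}{d^2}(\Tr X)I
\]
has rank $d^2$. Hence $n\ge d$, contradicting Lemma~\ref{lem:strict}.

\emph{Reduction to one block.} Let $M=I\otimes Y$. By~\eqref{eq:stationary},
$M$ is a real combination of the $\ket{x_i}\bra{y_i}$. Consequently
\begin{equation}\label{eq:intertwine}
 MM^\dagger T=TM^\dagger M,\qquad TM^\dagger=MT^\dagger .
\end{equation}
By the first identity, $T$ maps $\mathbb C^d\otimes\ker(Y^\dagger Y-t)$ into
$\mathbb C^d\otimes\ker(YY^\dagger-t)$ for each $t\ge0$. This decomposes $\psi$
as in Lemma~\ref{lem:flags}. Every eigenspace contributes a nonzero term, since
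the ancillary marginals have full support. So $Y^\dagger Y=\tau^2I$ and
$YY^\dagger=\tau^2I$ for a single $\tau\ge0$. By~\eqref{eq:fidelity},
$d\norm Y^2=f>0$. Thus $Y/\tau$ is unitary, the ancillas have a common
dimension $m$, and $f=dm\tau^2$. Also $m^2\ge\operatorname{rank}\rho=d^2$.

A unitary on $B'$ makes $Y=\tau I$. The second identity
in~\eqref{eq:intertwine} then reads $T=T^\dagger$. Since $g$ is odd, the left
side of~\eqref{eq:stationary} is $g(T)$, which proves~\eqref{eq:normal}.

\emph{Positivity.} Let $\beta>0$. Add a new basis vector $\ket{\perp}$ to $B'$
and set
\[
 \phi_t=\sqrt{1-t}\,\psi+\sqrt t\,\ket{x_1}_{AA'}\ket0_B\ket{\perp}_{B'} .
\]
Its $AA'$ marginal is $(1-t)\psi_{AA'}+t\proj{x_1}$. Its $AB$ marginal is
$(1-t)\rho+t\omega$ for a fixed state $\omega$. The right derivative of
$\mathcal L(\phi_t)$ at zero is therefore $-\ln s_1^2-\Tr\Lambda\omega$. It is
nonnegative, and $\Lambda\succeq\alpha I$, so $\alpha+\ln s_1^2\le0$. Every
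eigenvalue $\lambda$ of $T$ satisfies $|\lambda|\le s_1$ and
$-\lambda(\alpha+\ln\lambda^2)=\beta\tau>0$. Hence $\lambda>0$.
\end{proof}

\subsection{The solutions and nonadditivity}

For $\beta>0$, the spectrum has two levels and only their multiplicities remain
to be found. Terhal and Vollbrecht met a similar two-level comparison when
computing the entanglement of formation of isotropic
states~\cite{TerhalVollbrecht}.

\begin{proposition}\label{prop:rigidity}
Let $d\ge2$ and $d^{-2}<f<1$, or let $d=2$ and $0<f<1/4$. Then
$\EPr(W_d(f))=\EP(W_d(f))$ if and only if $\EPr(W_d(f))=C_d(f)$.
\end{proposition}

\begin{proof}
The ``if'' direction follows from $\EPr\le\EP\le C_d$. Conversely,
assume~\eqref{eq:additive} and take $T$ from Lemma~\ref{lem:normal}. It
suffices to show $E(\psi)\ge C_d(f)$.

\emph{The case $f>d^{-2}$.} Here $\beta>0$ and $T$ is positive definite. As $g$
is strictly concave on $(0,\infty)$, the matrix $T$ has at most two distinct
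eigenvalues. It has exactly two, since $T\propto I$ would give $f=1$. Write
\[
 T=\lambda_2I+(\lambda_1-\lambda_2)\Pi,\qquad\lambda_1>\lambda_2>0,
\]
where $\Pi$ is a projector of rank $k$. By~\eqref{eq:normal}, $\Tr_1\Pi$ is a
nonzero multiple of the $m\times m$ identity. Its rank is at most $kd$, so
$m\le kd$.

Define angles $0<\theta<\varphi<\pi/2$ by $\sin^2\theta=k/(dm)$ and
$\sin^2\varphi=k\lambda_1^2$. The bound $m\le kd$ says that
$\theta\ge\theta_0:=\arcsin(1/d)$. Moreover,
\[
 \sqrt f=\frac{\Tr T}{\sqrt{dm}}
 =\sin\theta\sin\varphi+\cos\theta\cos\varphi ,
\]
so $\varphi=\theta+\arccos\sqrt f$. Regarding $\varphi$ as this function of
$\theta$, we have $E(\psi)=\ln(dm)-J(\theta)$, where
\[
 J(\theta)=\sin^2\varphi\,\ln\frac{\sin^2\varphi}{\sin^2\theta}
 +\cos^2\varphi\,\ln\frac{\cos^2\varphi}{\cos^2\theta}.
\]
The canonical purification has the same form with $m=d$ and $k=1$, so
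$C_d(f)=\ln d^2-J(\theta_0)$. With $R=\tan\varphi/\tan\theta>1$,
differentiation gives
\[
 J'(\theta)=\sin(2\varphi)\bigl(2\ln R-R+R^{-1}\bigr)<0 .
\]
The sign holds because the bracket vanishes at $R=1$ and has derivative
$-(1-R^{-1})^2$. Since $m\ge d$ and $\theta\ge\theta_0$, we obtain
$E(\psi)\ge C_d(f)$.

\emph{The case $d=2$ and $f<1/4$.} Here $\beta<0$, so $g$ takes one negative
value on the spectrum of $T$. Positive eigenvalues thus exceed $e^{-\alpha/2}$,
and negative ones have modulus below $e^{-\alpha/2}$. There is a positive
eigenvalue because $\Tr T>0$. It is the only positive value in the spectrum,
because $g$ is strictly decreasing beyond $e^{-\alpha/2}$, and it equals $s_1$.
Lemma~\ref{lem:strict} gives $-\ln s_1^2\le E(\psi)<\ln2$, so this eigenvalue
is simple. Hence $T\preceq s_1\proj{x_1}$ and
\[
 2\tau I=\Tr_1T\preceq s_1\Tr_1\proj{x_1}.
\]
The right side has rank at most two, so $m=2$.

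Expand $T=\sum_{\mu=0}^3\sigma_\mu\otimes T_\mu$, with Hermitian $T_\mu$ and
$T_0=(v/2)I$. In the Bell basis given by the vectorized matrices
$\sigma_\mu/\sqrt2$, the state $\rho$ has entries $2\Tr T_\mu T_\nu$. This
matrix must be $\operatorname{diag}(v^2,u^2,u^2,u^2)$. Therefore
$T_j=(u/2)\sum_{l=1}^3O_{jl}\sigma_l^{\mathsf T}$ for $j=1,2,3$, with $O$ real
orthogonal. One of $\pm O$ is a rotation, which can be removed by a unitary
conjugation on the ancilla. This leaves
\[
 T=\frac v2I\pm\frac u2\sum_{j=1}^3\sigma_j\otimes\sigma_j^{\mathsf T}
 =\frac v2I\pm\frac u2(4\Phi-I).
\]
The minus sign gives the positive eigenvalue $(v+u)/2$ three times and is
excluded. The plus sign gives the canonical purification, so $E(\psi)=C(f)$.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:rigidity} together prove parts (i)
and (ii) of Theorem~\ref{thm:main}.

\section{Canonical optimality up to the separability threshold}\label{sec:optimal}

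We now set $d=2$, drop assumption~\eqref{eq:additive}, and evaluate $\EP(W(f))$
for $1/4\le f\le1/2$. As in~\cite{BKN,Krohn}, we compress to the support of the
leading Schmidt vector and group the tail of the spectrum. The
symmetric-extension constraint used there is vacuous for $f\ge1/4$. We replace
it by an upper bound on the fidelity $F$ of~\eqref{eq:fidelity}.

\subsection{A fidelity bound from the marginal}

In the next lemma, $r$ is an average tail amplitude, and $w$ measures the
departure from the canonical form.

\begin{lemma}\label{lem:fidelity}
Let $T\succeq0$ act on $\mathbb C^2\otimes\mathbb C^m$, $m\ge2$, with
$\Tr_2T^2=I/2$ and eigenvalues $a=s_1\ge s_2\ge\cdots$. Suppose that
$q:=1-a^2\le1/10$. Then there are $r,w\ge0$ such that
\begin{equation}\label{eq:rw}
 3r^2+w=q,\qquad3r\le s_2+s_3+s_4,\qquad
 F(T)\le\frac{(a+3r)^2}4+\frac76w .
\end{equation}
\end{lemma}

\begin{proof}
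Choose local bases in which a leading eigenvector is
$\ket x=\sqrt{(1+\epsilon)/2}\,\ket{00}+\sqrt{(1-\epsilon)/2}\,\ket{11}$, with
$\epsilon\ge0$. The marginal condition gives
$0=\Tr[T^2(\sigma_3\otimes I)]\ge a^2\epsilon-q$, so $\epsilon\le1/9$.

Let $P=\proj0+\proj1$ on $\mathbb C^m$, and let $\Pi=I\otimes P-\proj x$. This
is a projector of rank three orthogonal to $\ket x$. So $r=\Tr(\Pi T)/3$
satisfies $0\le3r\le s_2+s_3+s_4$. Write
\[
 T=a\proj x+r\Pi+\Delta .
\]
Then $\Delta\ket x=0$, $\Tr\Pi\Delta=0$, and $w:=\norm\Delta^2=q-3r^2$. Put
$\Delta_0=\Pi\Delta\Pi=(I\otimes P)\Delta(I\otimes P)$ and
$\delta=\norm{\Delta_0}\le\sqrt w$.

The range of $I\otimes P$ consists of two qubits. If $O$ is a traceless
Hermitian unitary on either one, then
$\norm{\Pi O\Pi}^2=2+\bra xO\ket x^2\le2+\epsilon^2\le2\kappa^2$, where
$\kappa=1.01$. Since $\Tr_1\Delta_0$ is traceless, it is a multiple of such a
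unitary. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:Delta}
 |\Tr[\Delta_0(\sigma_3\otimes I)]|\le\sqrt2\,\kappa\delta,\qquad
 \norm{\Tr_1\Delta_0}\le\kappa\delta .
\end{equation}

We use the marginal condition a second time to improve the bound on
$\epsilon$. Expanding $T^2$ yields
\[
 0=(a^2-r^2)\epsilon+2r\Tr[\Delta_0(\sigma_3\otimes I)]
 +\Tr[\Delta^2(\sigma_3\otimes I)].
\]
The last term has modulus at most $w$. Hence
\begin{equation}\label{eq:xi}
 \xi:=\frac{(a-r)\epsilon}{\sqrt2}
 \le\frac{2\kappa r+\sqrt{w/2}}{a+r}\,\sqrt w\le\frac25\sqrt w .
\end{equation}
For the final inequality, Cauchy--Schwarz and $\sqrt q\le a/3$ give
\[
 (2\kappa-\tfrac25)r+\sqrt{w/2}
 \le\sqrt{\tfrac13(1.62)^2+\tfrac12}\,\sqrt q\le\tfrac65\sqrt q\le\tfrac25a .
\]

Finally, with $\sigma_3$ acting on the range of $P$,
\[
 \Tr_1T=\frac{a+3r}2P
 +\Bigl[\frac{(a-r)\epsilon}2\sigma_3+\Tr_1\Delta_0\Bigr]
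 +\Tr_1(\Delta-\Delta_0).
\]
The three terms are orthogonal: the second is traceless and supported on $P$,
and the third has zero compression to $P$. Using
$\norm{\Tr_1X}^2\le2\norm X^2$ for the third term, we get
\[
 2F(T)\le\frac{(a+3r)^2}2+(\xi+\kappa\delta)^2+2(w-\delta^2).
\]
By Cauchy--Schwarz and~\eqref{eq:xi},
$(\xi+\kappa\delta)^2\le2\delta^2+2\xi^2/(2-\kappa^2)\le2\delta^2+w/3$. This
proves~\eqref{eq:rw}.
\end{proof}

\subsection{The entropy of an uneven tail}

The parameter $w$ also limits the entropy saved by an uneven tail. We use the
sharp logarithmic Sobolev inequality for the uniform measure on three points,
due to Diaconis and Saloff-Coste~\cite[Theorem~A.1]{DSC}. For $t_1,t_2,t_3\ge0$
with $\sum_it_i^2=q>0$, it states that
\begin{equation}\label{eq:LSI}
 \sum_it_i^2\ln\frac{3t_i^2}q
 \le3\ln2\,\Bigl[q-\frac13(t_1+t_2+t_3)^2\Bigr].
\end{equation}
Put $K(q)=h(q)+q\ln3$, so that $C(f)=K(3b_f^2)$. The following scalar
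comparison is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
Let $1/4<f\le1/2$ and $r,w\ge0$, with $0<q=3r^2+w\le1/10$ and $a=\sqrt{1-q}$.
If $f\le(a+3r)^2/4+7w/6$, then $K(q)-3w\ln2\ge C(f)$.
\end{lemma}

\subsection{The exact value}

\begin{proposition}\label{prop:optimal}
For $1/4\le f\le1/2$, we have $\EP(W(f))=C(f)$.
\end{proposition}

\begin{proof}
Since $C(1/4)=0$, assume $f>1/4$. Let $\psi$ be any purification, with
coefficient matrix $T$ as in~\eqref{eq:svd}, and pad both ancillas to dimension
at least two. We must show $E(\psi)\ge C(f)$. If $s_1^2\le1/2$, then
$E(\psi)\ge\ln2$. If $1/2<s_1^2<9/10$, then $E(\psi)\ge h(1/10)>0.325$. Both
bounds exceed $C(1/2)=0.3193\ldots\ge C(f)$. So assume $q=1-s_1^2\le1/10$. We
have $q>0$ because $W(f)$ is not a product state.

We pass to a positive matrix by a reflection-positivity estimate of the kind
used in~\cite{Lieb}. Averaging over the Pauli matrices on the physical index
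gives
\[
 F(T)=\frac14\sum_\mu\Tr(T^\dagger\sigma_\mu T\sigma_\mu)
 =\frac14\sum_{\mu,i,j}s_is_j\bra{x_i}\sigma_\mu\ket{x_j}\,
 \overline{\bra{y_i}\sigma_\mu\ket{y_j}} .
\]
By Cauchy--Schwarz, $f^2\le F(\sqrt{TT^\dagger})\,F(\sqrt{T^\dagger T})$. Both
positive matrices have nonzero eigenvalues $s_i$ and satisfy the marginal
condition of Lemma~\ref{lem:fidelity}. Apply that lemma to one with $F\ge f$,
obtaining $r$ and $w$.

Take $(t_1,t_2,t_3)=\bigl(s_2,s_3,(\sum_{i\ge4}s_i^2)^{1/2}\bigr)$. Its entries
sum to at least $3r$, so the bracket in~\eqref{eq:LSI} is at most $w$. Merging
probabilities does not increase entropy, and thus
\[
 E(\psi)\ge H(s_1^2,t_1^2,t_2^2,t_3^2)
 =K(q)-\sum_it_i^2\ln\frac{3t_i^2}q\ge K(q)-3w\ln2\ge C(f),
\]
where the last step is Lemma~\ref{lem:scalar}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

Nonadditivity of entanglement of purification covers most of the isotropic
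family. It holds for more than half of the parameter interval when $d=2$, and
the part left undecided has length less than $16/d^2$ in dimension $d$. It also
persists arbitrarily close to two additive states: the maximally entangled
state in any dimension, and the symmetric Werner state of two qubits.

For two-qubit Werner states with $0<f<1$, Proposition~\ref{prop:rigidity}
reduces additivity to the question of whether the canonical purification is
asymptotically optimal. Any purification that beats it, even on one copy,
proves nonadditivity at that state. Proposition~\ref{prop:optimal}
and~\cite{BKN} show that no single-copy improvement exists for
$1/64\le f\le1/2$. On $[f_2,1/2]$ we thus obtain a second interval of separable
states where $\EP$ is known exactly and exceeds $\EPr$.

The classification is not complete. Additivity is undecided for
$f_\ast<f<f_2$, apart from the product state, and we do not claim that $f_\ast$
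or $f_d$ is sharp. For $d\ge3$ we have not solved~\eqref{eq:normal} when
$f<d^{-2}$, nor treated the $U\otimes U$-invariant Werner states. Finally, the
proof of parts (i) and (ii) is by contradiction. It gives neither the size of
the gap $\EP-\EPr$ nor the number of copies at which a saving first appears.

\appendix

\section{The threshold function}\label{app:threshold}

This appendix proves Lemma~\ref{lem:threshold}.

\subsection{Closed form and monotonicity}

Put $N=d^2$ and $z=a_f/b_f$. From~\eqref{eq:amplitudes},
\[
 b_f^2=\frac1{z^2+N-1},\qquad f=\frac{b_f^2(z+N-1)^2}N,\qquad
 1-f=\frac{(N-1)b_f^2(z-1)^2}N .
\]
Equation~\eqref{eq:canonical} becomes
\begin{equation}\label{eq:slope}
 C_d=-\ln b_f^2-2b_f^2z^2\ln|z|,\qquad
 C_d'=\frac{2Nz\ln|z|}{(z-1)(z+N-1)} .
\end{equation}
It follows that
\[
 C_d+(1-f)C_d'=-\ln b_f^2-\frac{2z\ln|z|}{z+N-1},\qquad
 C_d-fC_d'=-\ln b_f^2-\frac{2z\ln|z|}{z-1}.
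\]
Hence $Z_d=Z^++Z^-$, where
\begin{equation}\label{eq:Zpm}
 Z^+=\frac{(z+N-1)^2}N\,|z|^{-2z/(z+N-1)},\qquad
 Z^-=\frac{N-1}N(z-1)^2\,|z|^{-2z/(z-1)} .
\end{equation}
As $f$ increases from $1/N$ to $1$, the ratio $z=1+N/(v/u-1)$ decreases from
$\infty$ to $1$. For $z>1$,
\[
 \frac{\partial Z_d}{\partial z}=\frac{2(N-1)\ln z}N
 \Bigl(z^{-2z/(z-1)}-z^{-2z/(z+N-1)}\Bigr)<0 .
\]
The limits are $1$ as $z\to\infty$ and $N$ as $z\to1$. This proves the first
assertion of the lemma.

\subsection{The two bounds on the threshold}

We first show $Z_d(1/d)>d$. At $f=1/d$, the ratio $v/u$ equals $y=\sqrt{d+1}$.
Therefore $z-1=d(y+1)=(y-1)(y+1)^2$ and $z+N-1=y(z-1)$. Substitution gives
\[
 Z^+=(d+1)e^{2\Gamma(y)/y},\qquad\Gamma(y)=y\ln(y+1)-\frac{z\ln z}{z-1}.
\]
For $d\le6$, direct evaluation of~\eqref{eq:Zpm} gives the following values,
rounded down. Where $Z^+>d$, the positive term $Z^-$ is not needed.
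\[
\begin{array}{c|ccccc}
 d&2&3&4&5&6\\\hline
 z&3+2\sqrt3&10&5+4\sqrt5&6+5\sqrt6&7+6\sqrt7\\
 Z^+&1.749&2.787&4.13&5.8&7.8\\
 Z^-&0.270&0.431&&&
\end{array}
\]
In each case $Z_d(1/d)>d$. The last column also shows $\Gamma(\sqrt7)>0$. The
$z$-derivative of $z\ln z/(z-1)$ is $(z-1-\ln z)/(z-1)^2\le1/(z-1)$. So for
$y\ge2$,
\[
 \Gamma'(y)\ge\ln(y+1)+\frac y{y+1}-\frac1{y-1}-\frac2{y+1}\ge\ln3-1>0 .
\]
Thus $Z^+>d+1$ for all $d\ge6$. This proves $f_d<1/d$ for every $d\ge2$.

The bound $f_d<16/d^2$ now needs proof only for $d>16$. Put
$p=z/(z+N-1)=a_f/(d\sqrt f)$. Then
\[
 \ln Z^+=2\bigl[h(p)+(1-p)\ln(N-1)\bigr]-\ln N .
\]
At $f=16/N$ we have $1/N<p\le1/4$. The bracket decreases on $[1/N,1]$, so it is
at least $h(1/4)+\frac34\ln(N-1)>\frac34\ln N$. Hence $Z^+>\sqrt N=d$, as
required.

\subsection{Small singlet weights}

For $d=2$ and $0<f<1/4$, we have $z<0$ and
$1/(1+|z|)=(u-v)/(4u)$. Equation~\eqref{eq:Zpm} gives
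\[
 Z^-=\frac34\exp\!\left[2h\!\left(\frac{1-\sqrt{3f/(1-f)}}4\right)\right].
\]
This is decreasing in $f$ and equals $2$ at $f_\ast$ by~\eqref{eq:fstar}. Since
$Z^+>0$, we get $Z_2(f)>2$ for $0<f\le f_\ast$.

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

Put $b=\sqrt{q/3}\ge r$ and $t=(a+3b)^2/4$. Then $(a,b)=(a_t,b_t)$ are the
canonical amplitudes at weight $t$, so $K(q)=C(t)$. Also $a/b\ge\sqrt{27}$.
Since $w=3(b^2-r^2)$, we have
\[
 t-\frac{(a+3r)^2}4=\Bigl[\frac a{2(b+r)}+\frac34\Bigr]w .
\]
The hypothesis on $f$ therefore gives
\begin{equation}\label{eq:eta}
 t-f\ge\eta w,\qquad\eta=\frac a{2(b+r)}-\frac5{12}>0 .
\end{equation}
If $w=0$, the claim follows because $C$ increases on $[1/4,1]$. Let $w>0$, so
that $t>f$ and $b>b_f$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contrary}
 C(t)-C(f)<3w\ln2 .
\end{equation}

\paragraph{A lower bound on $\eta$.}
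We have $3b_f^2\le q_1:=3b_{1/2}^2=(2-\sqrt3)/4$ and $q\le1/10$. The chord
slopes of the concave function $K$ decrease in each endpoint. With
$K(1/10)>0.4349$, $K(q_1)<0.3194$, and $1/10-q_1<0.0331$, we find
\[
 \frac{C(t)-C(f)}{3(b^2-b_f^2)}\ge\frac{K(1/10)-K(q_1)}{1/10-q_1}>3.48>5\ln2 .
\]
Together with~\eqref{eq:contrary}, this gives $5(b^2-b_f^2)<3(b^2-r^2)$, that
is, $2b^2+3r^2<5b_f^2$. By Cauchy--Schwarz,
$(b+r)^2\le\frac56(2b^2+3r^2)<\frac{25}6b_f^2$. Since $a^2\ge9/10$,
\begin{equation}\label{eq:etabound}
 \eta>\frac{\sqrt{5.4}}{10\,b_f}-\frac5{12}>\frac{0.232}{b_f}-\frac5{12}.
\end{equation}

\paragraph{Convexity on $[f,t]$.}
By~\eqref{eq:slope}, $C'=8z\ln z/[(z-1)(z+3)]$. On $[f,t]$ the ratio $z$
decreases and stays at least $\sqrt{27}>5$. In this range,
\[
 z\frac{\partial}{\partial z}\ln C'
 =1+\frac1{\ln z}-\frac z{z-1}-\frac z{z+3}<\frac1{\ln5}-\frac58<0 .
\]
So $C'$ increases on $[f,t]$, and~\eqref{eq:eta} yields
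$C(t)-C(f)\ge C'(f)\,\eta w$.

\paragraph{The contradiction.}
On $(1/4,1/2]$, the amplitude $a_f$ decreases, while $b_f$ and
$uv=\sqrt{f(1-f)/3}$ increase. Their values at $f=1/2$ give $a_f>0.965$,
$b_f<0.15$, $\ln(a_f/b_f)>1.86$, and $uv<0.289$. From~\eqref{eq:canonical}
and~\eqref{eq:etabound},
\[
 C'(f)\,\eta>\frac{2a_f\ln(a_f/b_f)}{uv}\Bigl(0.232-\frac5{12}b_f\Bigr)
 >\frac{2\cdot0.965\cdot1.86}{0.289}\cdot0.1695>2.1>3\ln2 .
\]
This contradicts~\eqref{eq:contrary} and proves the lemma.

\end{document}
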